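# Generalized Matrix Multipliers in Discrete-time Observer Design: A Sharp Comparison with the Circle Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized matrix multipliers were introduced to relax the linear matrix inequalities (LMIs) of $\mathcal H_\infty$ observer design for Lipschitz systems. This paper determines how much they can gain or lose against the circle criterion, for discrete-time Luenberger observers and quadratic Lyapunov functions. For slopes in $[0,b]$, the generalized vertex LMI enlarges the certified amplitude of the nonlinearity by at most

$$\kappa=\max_{0\le c\le1}\frac{\pi^2c(1-c)}{(\sqrt{1-c^2}+c\arcsin c)^2}\approx2.027,$$

and it can lose an unbounded factor. For slopes in $[-b,b]$ the ratio lies between $1/\sqrt2$ and $\pi/2$. For slopes in $[-b,0]$ it is at least $3/4$ and is unbounded above. These bounds are sharp over systems of arbitrary size. When the nonlinearities share one argument, symmetric off-diagonal blocks gain nothing. Non-symmetric blocks give a single valid LMI whose best gain, measured about the centres of the slope intervals, is an explicit constant close to $1.212$.

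## 1. Introduction

LMI-based observer design for Lipschitz systems treats the slopes of the nonlinearities as unknown parameters in a box. Three families of conditions are in use:

a) circle-criterion conditions, which consist of one LMI with a separate multiplier for each slope [1–4];

b) the linear parameter varying (LPV) condition, with one LMI for each vertex of the box [5];

c) conditions with generalized matrix multipliers, whose off-diagonal blocks couple different slopes [6–8].

Mohite [8] gives two discrete-time conditions of the third kind. Their advantage is supported by a count of decision variables and by numerical examples. This leaves a question which, to our knowledge, has not been asked: *how much larger a nonlinearity can the off-diagonal blocks certify?*

The closest result is the matrix cube theorem of Ben-Tal and Nemirovski [9], whose constant was proved sharp in [10]. It shows that the LPV condition implies the circle criterion on the concentric box shrunk by $2/\pi$. This bounds the gain for symmetric slope intervals. It does not cover a monotone nonlinearity, whose slope interval keeps the endpoint $0$ as the amplitude decreases. In that case the gain of the LPV condition itself is unbounded (Corollary 1).

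We find all slope intervals on which the generalized vertex LMIs imply the circle criterion (Theorem 1), and all those for which the converse holds (Theorem 2). The constant $\kappa$ is a consequence. We then find the exact gain of a single LMI with non-symmetric blocks (Theorem 3). We also show that the first LMI of [8] is invalid without an additional hypothesis.

The use of duality followed by Gaussian sampling is taken from [9]. Rotation-invariant extremal examples are classical; see [10, 12]. Skew-symmetric off-diagonal blocks appear in the more general certificates of Chen and Lall [11], who proved that those certificates improve on [9].

Section 2 collects the tools, and Section 3 states the problem. Section 4 proves the theorems. Sections 5 and 6 contain comments and examples, and Section 7 concludes.

## 2. Nomenclature and Prerequisites

### 2.1. Notations

Inequalities between symmetric matrices refer to the semidefinite order. We write $\operatorname{He}(M)=M+M^\top$, and $\operatorname{col}$ denotes vertical stacking. The $i$-th canonical vector of $\mathbb R^n$ is $e_n(i)$. Expectation is denoted by $\mathsf E$.

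### 2.2. Preliminaries

The first two lemmas are standard.

**Lemma 1.** *If $X,X'$ are jointly Gaussian standard variables with correlation $c$, then*

$$\mathsf E|XX'|=\phi(c):=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big).$$

*The function $\phi$ is even and convex, with $\phi(0)=2/\pi$, $\phi(1)=\phi'(1)=1$, and $\phi(c)>|c|$ for $|c|<1$.*

**Lemma 2 (Finsler; see [13]).** *If a symmetric matrix $M$ is positive definite on the kernel of $Q\ge0$, then $M+tQ>0$ for all large $t$.*

**Lemma 3.** *Let $\mathbb Y>0$ have square blocks satisfying $\operatorname{He}(Y_{aa'})\ge0$. There is $\mathbb Y'\ge\mathbb Y$, with the same sum of all blocks, whose off-diagonal blocks are the skew-symmetric parts of those of $\mathbb Y$.*

*Proof.* Add the matrix of the form $\frac12\sum_{a<a'}(y_a-y_{a'})^\top\operatorname{He}(Y_{aa'})(y_a-y_{a'})$. ∎

For $z>0$ and $\delta\in\{0,1\}$, set

$$M_t=\begin{bmatrix}1&-t\\-t&1\end{bmatrix},\quad N_1=\begin{bmatrix}1/z&0\\0&z\delta\end{bmatrix},\quad N_2=\frac1{2z}\begin{bmatrix}1\\z\delta\end{bmatrix}\begin{bmatrix}1\\z\delta\end{bmatrix}^\top .$$

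Define continuous functions, equal to zero for $|t|\ge1$, by

$$\chi_1(t)=1-|t|,\qquad \chi_2(t)=\begin{cases}1-t,&-\frac12\le t\le1,\\ 4|t|(1-t^2),&-1\le t\le-\frac12.\end{cases}$$

**Lemma 4.** *Let $\ell\in\{1,2\}$ and $b>0$. Some $z$ satisfies $bN_\ell<M_t$ for both values of $\delta$ if and only if $b<\chi_\ell(t)$. If $|t|<1$, some $z$ satisfies $\chi_\ell(t)N_\ell\le M_t$ for both values.*

*Proof.* We may assume $|t|<1$, since $M_t>0$ is necessary. For $\ell=1$, testing on $(1,\pm1)$ gives necessity, and $z=1$ gives the rest. For $\ell=2$, a Schur complement turns the condition into

$$b<(1-t^2)\min\Big\{2z,\ \frac{2z}{1+2tz+z^2}\Big\}.$$

The right side is largest at $z=\max\{1,-2t\}$, where it equals $\chi_2(t)$. ∎

The rest of this section is needed only for Theorem 3. For a standard Gaussian variable $X$, define $\theta>0$ by

$$\theta^2=\min_{s>0}\ (1+s)\,\mathsf E\frac{X^2}{s+X^2}.\tag{1}$$

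Numerically, $1/\theta\approx1.212$. The minimized function is below $1$ by Jensen's inequality and tends to $1$ at both ends, so a minimizer $s$ exists. Put $p(t)=(1+s)t/(\theta(s+t^2))$. Stationarity at $s$ reads $\mathsf E[(X^2-1)p(X)^2]=0$. Together with (1), this gives

$$\mathsf E\,p(X)^2=\mathsf E\,X^2p(X)^2=1,\qquad \mathsf E\,Xp(X)=\theta.\tag{2}$$

**Lemma 5.** *For every $\theta'>\theta$ there exist $n$, vectors $\mathbf h_1,\dots,\mathbf h_M\in\mathbb R^n$ with zero sum, a number $\vartheta>0$, and a matrix $Y>0$ with skew-symmetric off-diagonal $n\times n$ blocks such that, for $\mathbf h=\operatorname{col}(\mathbf h_i)$,*

$$\mathbf h^\top Y^{-1}\mathbf h\le1,\qquad \sum_iY_{ii}=\vartheta^2\mathbb I,\qquad \vartheta\sqrt n<\theta'\sum_i\|\mathbf h_i\|.$$

*Proof.* Fix $\theta_1\in(\theta,\theta')$ and let $K$ be odd. Let $\Xi\in\mathbb R^n$ have independent coordinates distributed according to the $(K+1)$-point Gauss–Hermite rule. It takes values $\Xi_1,\dots,\Xi_M$ with probabilities $\pi_i$. Polynomials of degree at most $K$ have the same inner products under this law as under the standard Gaussian law.

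We consider biquadratic forms in $w\in\mathbb R^n$ and $\alpha\in\mathbb R^M$, viewing $\alpha$ as a function of $\Xi$. The symbol $\succeq$ means that the difference is a sum of squares of bilinear forms. Norms of functions are $L^2$ norms.

*Step 1: a sum of squares.* Let $\alpha^{(j)}$ be the projection of $\alpha$ on the Hermite polynomials of total degree $j\le K$. Put $\partial=w^\top\nabla$ and $\partial^*=w^\top\Xi-\partial$. For $j<K$, the component of degree $j$ of $(w^\top\Xi)\alpha$ is $\partial^*\alpha^{(j-1)}+\partial\alpha^{(j+1)}$. In particular, $\partial\alpha^{(1)}=\mathsf E[\alpha\,w^\top\Xi]$. Discarding orthogonal components gives

$$\mathsf E\big[\alpha^2(s\|w\|^2+(w^\top\Xi)^2)\big]\succeq Q_K,$$

where, with sums over odd $j$,

$$Q_K=\|\partial\alpha^{(1)}\|^2+s\|w\|^2\sum_{j\le K}\|\alpha^{(j)}\|^2+\sum_{j\le K-2}\|\partial^*\alpha^{(j)}+\partial\alpha^{(j+2)}\|^2 .$$

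We have

$$\|\partial^*\alpha^{(j)}\|^2=\|\partial\alpha^{(j)}\|^2+\|w\|^2\|\alpha^{(j)}\|^2,\qquad j\|w\|^2\|\alpha^{(j)}\|^2\succeq\|\partial\alpha^{(j)}\|^2.\tag{3}$$

The first relation is the commutation rule for $\partial$ and $\partial^*$. The second follows from $\|\nabla\alpha^{(j)}\|^2=j\|\alpha^{(j)}\|^2$ and Lagrange's identity.

Set $\beta_{K+2}=0$, $\tau_j=\beta_{j+2}/(1+\beta_{j+2})$ and $\beta_j=(s+(j+1)\tau_j)/j$. Completing a square and applying (3) give, respectively,

$$\|\partial^*\alpha^{(j)}+\partial\alpha^{(j+2)}\|^2+\beta_{j+2}\|\partial\alpha^{(j+2)}\|^2\succeq\tau_j\|\partial^*\alpha^{(j)}\|^2,$$

$$s\|w\|^2\|\alpha^{(j)}\|^2+\tau_j\|\partial^*\alpha^{(j)}\|^2\succeq\beta_j\|\partial\alpha^{(j)}\|^2 .$$

Descending from $j=K$, we obtain $Q_K\succeq(1+\beta_1)\|\partial\alpha^{(1)}\|^2$. The number $\beta_1$ depends on $K$ but not on $n$.

*Step 2: the constant.* We claim that $1+\beta_1\ge(1+s)/\theta_1^2$ for some $K$. Take $n=w=1$. Both relations in (3) are then equalities, and the completed squares can be made zero by choosing $\alpha^{(3)},\alpha^{(5)},\dots$ successively. Thus some odd polynomial of degree at most $K$ has $\mathsf E[X\alpha(X)]=1$ and $Q_K=1+\beta_1$.

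If the claim fails, these polynomials are bounded in Gaussian $L^2$. Let $\alpha$ be a weak limit point as $K\to\infty$. By Fatou's lemma, $s\|\alpha\|^2$ plus the sum of the squared Hermite coefficients of $X\alpha$ is at most $(1+s)/\theta_1^2$. Since $X\alpha\in L^{3/2}$ and polynomials are dense in $L^3$, that sum equals $\|X\alpha\|^2$. The Cauchy–Schwarz inequality now gives the contradiction

$$1=(\mathsf E\,X\alpha)^2\le\mathsf E\frac{X^2}{s+X^2}\cdot\mathsf E[(s+X^2)\alpha^2]\le\theta^2/\theta_1^2 .$$

*Step 3: the matrix.* Fix such a $K$. By the law of large numbers, choose $n$ with $\theta_1\sqrt n<\theta'\mathsf E\|\Xi\|$. Put $\mathbf h_i=\pi_i\Xi_i$ and $y=\operatorname{col}(\alpha_iw)$. Steps 1 and 2 provide $Y_0\ge0$ with

$$y^\top(Y_0+\mathbf h\mathbf h^\top)y=\frac{\theta_1^2}{1+s}\sum_i\pi_i\alpha_i^2\big(s\|w\|^2+(w^\top\Xi_i)^2\big).$$

Comparing coefficients shows that the off-diagonal blocks of $Y_0+\mathbf h\mathbf h^\top$ are skew-symmetric and that its diagonal blocks sum to $\theta_1^2\mathbb I$. Take $Y=Y_0+\mathbf h\mathbf h^\top+\varepsilon\mathbb I$ with $\varepsilon>0$ small. ∎

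## 3. Problem statement

Following [8], and omitting known inputs, consider

$$x_{k+1}=Ax_k+Gf(x_k)+E\omega_k,\qquad y_k=Cx_k+Fg(x_k)+D\omega_k,$$

with $x_k\in\mathbb R^n$. The components of $f$ are $f_i(F_ix)$, where $i\le m$ and $F_i\in\mathbb R^{\bar n\times n}$. Those of $g$ are $g_i(G_ix)$. Their slopes in the $j$-th argument lie in $[0,f_{b_{ij}}]$ and $[0,g_{b_{ij}}]$. The observer is

$$\hat x_{k+1}=A\hat x_k+Gf(\hat x_k)+L\big(y_k-C\hat x_k-Fg(\hat x_k)\big).$$

Each pair $a=(i,j)$ belonging to $f$ or to $g$ is called a *channel*, and $N$ is the number of channels.

- For a channel of $f$, let $\mathbf g_a$ be the $i$-th column of $G$, and let $H_a=f_{b_{ij}}F_i$.
- For a channel of $g$, let $\mathbf g_a$ be the $i$-th column of $-LF$, and let $H_a=g_{b_{ij}}G_i$.

Let $\iota_a$ be the $j$-th canonical vector of the appropriate size, and put $\mathbf h_a=H_a^\top\iota_a$. The reformulated Lipschitz property [5] gives the error dynamics

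$$e_{k+1}=\Big(A-LC+\sum_a\delta_a\mathbf g_a\mathbf h_a^\top\Big)e_k+(E-LD)\omega_k,$$

with time-varying $\delta\in[0,1]^N$. For $P>0$, $R=L^\top P$ and $\mu>0$, set

$$\Sigma=\begin{bmatrix}\mathbb I-P&0&A^\top P-C^\top R\\0&-\mu\mathbb I&E^\top P-D^\top R\\PA-R^\top C&PE-R^\top D&-P\end{bmatrix}.$$

This matrix acts on vectors $\zeta=\operatorname{col}(e,\omega,\xi)$. With $J\zeta=e$, define

$$u_a=\operatorname{col}(0,0,P\mathbf g_a),\quad v_a=J^\top\mathbf h_a,\quad \mathbb U=\operatorname{col}(\iota_au_a^\top),\quad \mathbb V_\delta=\operatorname{col}(\delta_aH_aJ).$$

Then $\mathbb U^\top\mathbb V_\delta=\sum_a\delta_au_av_a^\top$. On the interval with centre $\gamma$ and radius $r$, the LPV condition and the circle criterion are

$$\Sigma+\sum_a\delta_a\operatorname{He}(u_av_a^\top)<0\quad\text{for all }\delta\in[\gamma-r,\gamma+r]^N,\tag{$\mathrm V_{\gamma,r}$}$$

$$\Sigma+\sum_a\Big[\gamma\operatorname{He}(u_av_a^\top)+r\big(d_a^{-1}u_au_a^\top+d_av_av_a^\top\big)\Big]<0\quad\text{for some }d_a>0.\tag{$\mathrm C_{\gamma,r}$}$$

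Both pass to subintervals. We write $(\mathrm L_0)$ for $(\mathrm V_{1/2,1/2})$.

A multiplier $\mathbb Z>0$, with blocks indexed by channels, is *admissible* if the blocks linking $f$ to $g$ vanish and all other blocks are symmetric and positive semidefinite. This combines the two multipliers of [8] in one matrix. The generalized conditions ask for one admissible $\mathbb Z$ such that, for all $\delta\in\{0,1\}^N$,

$$\Sigma+\mathbb U^\top\mathbb Z^{-1}\mathbb U+\mathbb V_\delta^\top\mathbb Z\mathbb V_\delta<0,\tag{$\mathrm L_1$}$$

$$\Sigma+(\mathbb U+\mathbb Z\mathbb V_\delta)^\top(2\mathbb Z)^{-1}(\mathbb U+\mathbb Z\mathbb V_\delta)<0.\tag{$\mathrm L_2$}$$

Schur complements turn these conditions into LMIs. Condition $(\mathrm L_2)$ is that of [8, Theorem 2]. The condition of [8, Theorem 1], read strictly, is $(\mathrm L_1)$ at $\delta=\mathbf 1$ only; see Section 5.2. Young's inequalities give $(\mathrm L_1)\Rightarrow(\mathrm L_2)\Rightarrow(\mathrm L_0)$, and $(\mathrm L_0)$ certifies the attenuation level $\sqrt\mu$.

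An *implication* between conditions always refers to the same $(P,R,\mu)$. A condition is *feasible* if it holds for some $(P,R,\mu)$. The objective is to find all $(\gamma,r)$ for which, for every system,

1. $(\mathrm L_\ell)$ implies $(\mathrm C_{\gamma,r})$;
2. $(\mathrm C_{\gamma,r})$ implies $(\mathrm L_\ell)$.

**Remark 1.** If $E=0$ and $D=0$, feasibility is unchanged by deleting the $\omega$ block and the term $\mathbb I$ from $\Sigma$. Indeed, $P$, $R$ and the multipliers can be multiplied by a large constant. We call the result the *reduced* condition. All examples below have $E=0$, $D=0$ and a linear output.

## 4. Main result

Three observations prepare the theorems. For $W\ge0$, write $\|u\|_W=\sqrt{u^\top Wu}$ and put

$$\sigma_a=\|u_a\|_W\|v_a\|_W,\qquad \sigma=\sum_a\sigma_a,\qquad \sigma\bar c=\sum_au_a^\top Wv_a,\tag{4}$$

where $\bar c\in[-1,1]$, and $\bar c=0$ if $\sigma=0$.

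**Lemma 6.** *Let $r>0$. Condition $(\mathrm C_{\gamma,r})$ holds if $\operatorname{tr}(W\Sigma)+2\sigma(\gamma\bar c+r)<0$ for every nonzero $W\ge0$.*

*Proof.* The symmetric matrices that dominate the left side of $(\mathrm C_{\gamma,r})$ for some $(d_a)$ form a convex set. If the condition fails, this set misses the open cone of negative definite matrices. Separation gives a nonzero $W\ge0$ whose trace pairing with the set is nonnegative. Taking the infimum over the $d_a$ contradicts the hypothesis. ∎

**Lemma 7.** *Let the output be linear, with $C=0$. Suppose that vectors $\mathbf k_a$ with $\|\mathbf k_a\|=\|\mathbf h_a\|$ make $T=A+\sum_a\mathbf g_a(\gamma\mathbf h_a+r\mathbf k_a)^\top$ satisfy $TT^\top\ge\mathbb I$. Then $(\mathrm C_{\gamma,r})$ is infeasible.*

*Proof.* Take $\zeta=\operatorname{col}(X,0,TX)$, with $X$ a standard Gaussian vector. Since $\mathsf E(\mathbf h_a^\top X)^2=\mathsf E(\mathbf k_a^\top X)^2$,

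$$\mathsf E\big[d_a^{-1}(u_a^\top\zeta)^2+d_a(v_a^\top\zeta)^2\big]\ge2\,\mathsf E\big[(u_a^\top\zeta)(\mathbf k_a^\top X)\big].$$

The quadratic form of $(\mathrm C_{\gamma,r})$ therefore has expectation at least $n+\operatorname{tr}\big(P(TT^\top-\mathbb I)\big)>0$. ∎

The third observation is that the generalized conditions also certify slopes outside the prescribed box. This is what limits their gain. Define

$$\mathcal B_0=\{(\tfrac12,\tfrac12)\},\qquad \mathcal B_1=\{(\pm\tfrac12,\tfrac12)\},\qquad \mathcal B_2=\{(\tfrac{\tau^2}2,\tfrac\tau2):0\le\tau\le1\}.$$

**Lemma 8.** *Condition $(\mathrm L_\ell)$, with any $\mathbb Z>0$, implies $(\mathrm V_{\gamma',r'})$ for every $(\gamma',r')\in\mathcal B_\ell$.*

*Proof.* The case $\ell=0$ is the definition. For $\ell=1$, apply Young's inequality to $\mathbb U$ and $\pm\mathbb V_\delta$.

For $\ell=2$, fix $\zeta\ne0$. Put $S=-\zeta^\top\Sigma\zeta$, $y=\mathbb Z^{-1/2}\mathbb U\zeta$ and $y_\delta=\mathbb Z^{1/2}\mathbb V_\delta\zeta$. For every real $t$,

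$$S>\tfrac12\|y+y_\delta\|^2\ge t\,y^\top y_\delta+\tfrac12t(2-t)\|y\|^2 .$$

Here $y^\top y_\delta=\sum_a\delta_a(u_a^\top\zeta)(v_a^\top\zeta)$. Let $s_+$ and $-s_-$ be its maximum and minimum over $\delta$. Choose $t=2\tau$ at a maximizer and $t=-2\tau$ at a minimizer. This gives

$$S>2\tau s_++2\tau(1-\tau)\|y\|^2,\qquad S>2\tau s_--2\tau(1+\tau)\|y\|^2 .$$

Averaging with weights $(1+\tau)/2$ and $(1-\tau)/2$ eliminates the multiplier:

$$S>\tau^2(s_+-s_-)+\tau(s_++s_-).$$

This is $(\mathrm V_{\tau^2/2,\tau/2})$. ∎

Set $\psi_\ell(c)=\max\{\gamma'c+r'\phi(c):(\gamma',r')\in\mathcal B_\ell\}$. Explicitly,

$$\psi_0=\frac{\phi+c}2,\qquad\psi_1=\frac{\phi+|c|}2,\qquad \psi_2=\begin{cases}(\phi+c)/2,&\phi+2c\ge0,\\ \phi^2/(8|c|),&\phi+2c\le0.\end{cases}$$

**Theorem 1.** *Let $\ell\in\{0,1,2\}$, $\gamma\in\mathbb R$ and $r>0$.*

*(a) Suppose that $\gamma c+r\le\psi_\ell(c)$ for all $c\in[-1,1]$. Then $(\mathrm L_\ell)$ implies $(\mathrm C_{\gamma,r})$ for every system, even if all $\mathbb Z>0$ are allowed.*

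*(b) Otherwise, there is a system with $\bar n=2$ for which $(\mathrm L_\ell)$ is feasible and $(\mathrm C_{\gamma,r})$ is infeasible.*

*Proof.* (a) Let $W\ge0$ be nonzero, and let $\zeta$ be centred Gaussian with covariance $W$. Lemma 1 and Jensen's inequality give

$$\sum_a\mathsf E|(u_a^\top\zeta)(v_a^\top\zeta)|\ge\sigma\phi(\bar c).$$

Evaluate $(\mathrm V_{\gamma',r'})$ on $\zeta$, maximize over $\delta$, and take expectations. By Lemma 8,

$$\operatorname{tr}(W\Sigma)+2\sigma\big(\gamma'\bar c+r'\phi(\bar c)\big)<0\quad\text{for all }(\gamma',r')\in\mathcal B_\ell .$$

Hence $\operatorname{tr}(W\Sigma)+2\sigma\psi_\ell(\bar c)<0$, and Lemma 6 applies.

(b) *Step 1: the channels.* Choose $c\in(-1,1)$ and $\eta>0$ with $\psi_\ell(c)<\eta<\gamma c+r$. Let $X,X'$ be jointly Gaussian standard vectors in $\mathbb R^n$ with $\mathsf EXX'^\top=c\mathbb I$. Draw independent copies $(X_i,X_i')$, $i\le m$, and set

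$$\mathbf k_i=\frac{\|X_i'\|}{\|X_i\|}X_i,\qquad \Gamma=\frac1m\sum_iX_i(\gamma X_i'+r\mathbf k_i)^\top,\qquad B_\delta=\frac1m\sum_i\delta_iX_iX_i'^\top .$$

By rotation invariance, $\mathsf E\Gamma=\big(\gamma c+r\,\mathsf E[\|X\|\|X'\|]/n\big)\mathbb I$. The scalar tends to $\gamma c+r$ as $n\to\infty$. Fix $n$ so that it exceeds $\eta$.

For unit vectors $e$ and $\xi$, the quantity $\max_\delta\xi^\top B_\delta e$ is the sample mean of the positive part of $(\xi^\top X)(e^\top X')$. This integrand is continuous in $(e,\xi)$ and dominated by $\|X\|\|X'\|$. The uniform law of large numbers therefore gives almost sure uniform convergence to $\psi_0(c\,\xi^\top e)$ as $m\to\infty$. Consequently, for $z>0$,

$$\max_\delta\|B_\delta\|\to\psi_1(c),\qquad \max_\delta\|\mathbb I+zB_\delta\|\to\Big|1+\frac{zc}2\Big|+\frac{z\phi(c)}2 .$$

Define

$$q_0=2\xi^\top B_\delta e,\qquad q_1=\frac{\|\xi\|^2}z+z\|B_\delta e\|^2,\qquad q_2=\frac{\|\xi+zB_\delta e\|^2}{2z}.$$

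For $\ell\le1$, take $z=1/\psi_1(c)$. For $\ell=2$, take $z=2/(\phi+c)$ if $\phi+2c\ge0$, and $z=2/|c|$ otherwise. In each case the maximum of $q_\ell$ over $\delta$ and unit vectors $e=\xi$ tends to $2\psi_\ell(c)$. We can thus fix a sample such that

$$\operatorname{He}(\Gamma)>2\eta\mathbb I,\qquad q_\ell<2\eta\|e\|^2\ \text{ for all }\delta\text{ and all }\xi=e\ne0.\tag{5}$$

*Step 2: the system.* For $h>0$ and $p_i=\operatorname{col}(1,i)$, take

$$A=(1-h\eta)\mathbb I,\quad C=0,\quad G=\tfrac hm[X_1\ \cdots\ X_m],\quad F_i=p_iX_i'^\top,\quad f_{b_{i1}}=1,\quad f_{b_{i2}}=0 .$$

Then $\mathbf h_{i1}=X_i'$ and $\mathbf h_{i2}=0$. Lemma 7 applies with $T=\mathbb I+h(\Gamma-\eta\mathbb I)$, so $(\mathrm C_{\gamma,r})$ is infeasible.

Take $P=\mathbb I$, write $\delta_i=\delta_{i1}$, and define

$$\hat U\zeta=G^\top\xi,\qquad \hat V_\delta\zeta=\operatorname{col}(\delta_iX_i'^\top e),\qquad \hat Z=\tfrac zhG^\top G+\varepsilon\mathbb I .$$

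We have $G\hat V_\delta\zeta=hB_\delta e$ and $G\hat Z^{-1}G^\top\le(h/z)\mathbb I$. With $(\hat U,\hat V_\delta,\hat Z)$ in place of $(\mathbb U,\mathbb V_\delta,\mathbb Z)$, the quadratic form of the reduced $(\mathrm L_\ell)$ is therefore at most

$$-(1-h\eta)\|e-\xi\|^2+h\big(q_\ell-\eta\|e\|^2-\eta\|\xi\|^2\big)+\varepsilon\|\hat V_\delta\zeta\|^2 .$$

By (5) and Lemma 2, it is negative definite at all vertices once $h$, and then $\varepsilon$, are small. This finishes the case $\ell=0$.

*Step 3: an admissible multiplier.* Let $\Pi$ be the matrix whose $i$-th column equals $p_i$ in block $(i,1)$ and vanishes elsewhere. Then $\mathbb V_\delta=\Pi\hat V_\delta$ and $\Pi^\top\mathbb U=\hat U$.

For $i<i'$, the vectors $p_i$ and $p_{i'}$ are independent. Choose $w$ with $w^\top p_i=1$ and $w^\top p_{i'}=\operatorname{sign}\hat Z_{ii'}$. Place $|\hat Z_{ii'}|ww^\top$ in both blocks linking $(i,1)$ and $(i',1)$. Place $\operatorname{diag}(\hat Z_{ii},0)$ in the diagonal block $(i,1)$, and zero in all remaining blocks. The resulting matrix $\mathbb Z_0$ has symmetric positive semidefinite blocks, and $\Pi^\top\mathbb Z_0\Pi=\hat Z$.

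The orthogonal projector $Q$ onto $\ker\Pi^\top$ is block diagonal. By Lemma 2, $\mathbb Z_t=\mathbb Z_0+tQ$ is admissible for large $t$. Block inversion gives $\mathbb Z_t^{-1}\to\Pi\hat Z^{-1}\Pi^\top$. Thus

$$\mathbb V_\delta^\top\mathbb Z_t\mathbb V_\delta=\hat V_\delta^\top\hat Z\hat V_\delta,\qquad \mathbb U^\top\mathbb V_\delta=\hat U^\top\hat V_\delta,\qquad \mathbb U^\top\mathbb Z_t^{-1}\mathbb U\to\hat U^\top\hat Z^{-1}\hat U .$$

Hence the reduced $(\mathrm L_\ell)$ holds for large $t$. ∎

The next theorem treats the converse direction.

**Theorem 2.** *Let $\ell\in\{1,2\}$, $\gamma\in\mathbb R$ and $r>0$. If $r\chi_\ell(-\gamma/r)\ge1$, then $(\mathrm C_{\gamma,r})$ implies $(\mathrm L_\ell)$ for every system. Otherwise, there is a system with $n=N=1$ for which $(\mathrm C_{\gamma,r})$ is feasible and $(\mathrm L_\ell)$ is infeasible.*

*Proof.* Put $t=-\gamma/r$ and $y_a=\operatorname{col}(d_a^{-1/2}u_a^\top\zeta,\ d_a^{1/2}v_a^\top\zeta)$. Channel $a$ contributes $r\,y_a^\top M_ty_a$ to $(\mathrm C_{\gamma,r})$. If $r\chi_\ell(t)\ge1$, Lemma 4 gives $z$ with $N_\ell\le rM_t$. Choose the block-diagonal multiplier

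$$Z_{aa}=zd_a\iota_a\iota_a^\top+\varepsilon(\mathbb I-\iota_a\iota_a^\top).$$

Channel $a$ then contributes $y_a^\top N_\ell y_a+O(\varepsilon)\|\zeta\|^2$ to $(\mathrm L_\ell)$, which therefore holds for small $\varepsilon$.

Now take scalars $A$ and $G>0$, with $C=0$ and $F_1=f_{b_{11}}=1$. In the reduced conditions we may set $P=1$ and write the multiplier as $Gz$. Lemma 4 shows that

$$(\mathrm L_\ell)\text{ is feasible}\iff G<\chi_\ell(A),\qquad(\mathrm C_{\gamma,r})\text{ is feasible}\iff|A+\gamma G|+rG<1.\tag{6}$$

If $r\chi_\ell(t)<1$, take $A=(1-\varepsilon)t$ and $G=(1-\varepsilon)/r$ with $\varepsilon>0$ small. ∎

We now translate these theorems into amplitudes. Fix $\lambda\in[0,1]$, and let the slopes lie in $\rho f_{b_{ij}}[-\lambda,1-\lambda]$ and $\rho g_{b_{ij}}[-\lambda,1-\lambda]$. Absorb the lower bounds in $A$ and $C$, as in [8, Remark 2]. Let $\rho_\ell$ and $\rho_{\mathrm C}$ be the suprema of the amplitudes $\rho$ for which $(\mathrm L_\ell)$ and $(\mathrm C_{1/2,1/2})$ are feasible.

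**Corollary 1.** *Over systems of all sizes with $0<\rho_{\mathrm C}<\infty$, the infimum and supremum of each ratio are as follows.*

| Slopes | $\rho_1/\rho_{\mathrm C}$ | $\rho_2/\rho_{\mathrm C}$ | $\rho_0/\rho_{\mathrm C}$ |
|---|---|---|---|
| nonnegative ($\lambda=0$) | $0$ and $\pi/2$ | $0$ and $\kappa$ | $1$ and $\infty$ |
| symmetric ($\lambda=\frac12$) | $1/3$ and $\pi/2$ | $1/\sqrt2$ and $\pi/2$ | $1$ and $\pi/2$ |
| nonpositive ($\lambda=1$) | $1/2$ and $\infty$ | $3/4$ and $\infty$ | $1$ and $\infty$ |

The upper bound $\pi/2$ in the middle row is the one known from [9].

*Proof.* After rescaling the $d_a$, the circle criterion at amplitude $\nu\rho$ is $(\mathrm C_{\gamma,r})$ for the system of amplitude $\rho$, with

$$\gamma=\lambda+\nu(\tfrac12-\lambda),\qquad r=\nu/2 .$$

Every system is the member $\rho=1$ of such a family. Feasibility of $(\mathrm L_\ell)$ also forces $\rho_{\mathrm C}>0$, because the LPV inequality is strict at $\delta=\lambda\mathbf 1$. The two parts of Theorem 1 therefore give

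$$\sup\frac{\rho_\ell}{\rho_{\mathrm C}}=\sup_{|c|<1}\frac{1+(1-2\lambda)c}{2(\psi_\ell(c)-\lambda c)} .$$

- For $\lambda=\frac12$, the denominator is at least $2/\pi$, with equality at $c=0$.
- For $\lambda=1$ and $c\ge0$, the quotient is $(1-c)/(\phi-c)$, which diverges as $c\to1$. For $\lambda=\ell=0$, it diverges in the same way as $c\to-1$.
- For $\lambda=0$ and $\ell=1$, it is at most $(1+|c|)/(2/\pi+|c|)\le\pi/2$, with equality at $c=0$.
- For $\lambda=0$ and $\ell=2$, let $c_0<0$ be the zero of the increasing function $\phi+2c$. On $[c_0,1)$ the quotient is $(1+c)/(\phi+c)$. It is nonincreasing there, because $\phi+c$ is convex and vanishes at $-1$. On $(-1,c_0]$ the quotient equals $4|c|(1-|c|)/\phi^2$. On $[c_0,0]$ it dominates this expression, because $\phi^2\ge4|c|(\phi-|c|)$. Its supremum is thus $\kappa$.

The positive lower bounds for $\ell=1,2$ follow from Theorem 2. Take $\nu=3$ and $\sqrt2$ when $\lambda=\frac12$, and $\nu=2$ and $\frac43$ when $\lambda=1$. For sharpness, use (6) with $A=A_0-\lambda\rho$ and $G=\rho$.

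- For $\lambda=0$ and $A_0\downarrow-1$, we have $\rho_{\mathrm C}\to2$ and $\rho_\ell=\chi_\ell(A_0)\to0$.
- For $\lambda=\frac12$ and $A_0=0$, we have $\rho_{\mathrm C}=2$, $\rho_1=\frac23$ and $\rho_2=\sqrt2$.
- For $\lambda=1$ and $A_0=1-\varepsilon$, we have $\rho_{\mathrm C}=2-\varepsilon=2\rho_1$. When $-1<A\le-\frac12$, feasibility of $(\mathrm L_2)$ reads $(1+|A|)(2|A|-1)^2<\varepsilon$. Hence $\rho_2\to\frac32$ as $\varepsilon\to0$.

Finally, $\rho_0\ge\rho_{\mathrm C}$ by Young's inequality, with equality for these scalar systems. ∎

Conditions $(\mathrm L_1)$ and $(\mathrm L_2)$ involve $2^N$ vertices. A single LMI results if the box is centred and all blocks act on the common vector $e$. Put $\mathbb T=\operatorname{col}(\mathbf h_au_a^\top)$, and ask for $\mathbb Y>0$, with $n\times n$ blocks satisfying $\operatorname{He}(Y_{aa'})\ge0$, such that

$$\Sigma+\gamma\sum_a\operatorname{He}(u_av_a^\top)+r\Big(\mathbb T^\top\mathbb Y^{-1}\mathbb T+\sum_{a,a'}J^\top Y_{aa'}J\Big)<0.\tag{$\mathrm S_{\gamma,r}$}$$

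The off-diagonal blocks are no longer required to be symmetric. This condition is a special case of the quadratic certificates of [11], and part (a) below is essentially theirs.

**Theorem 3.** *Let $\gamma\in\mathbb R$ and $r>0$, and let $\theta$ be given by (1).*

*(a) For every system, $(\mathrm C_{\gamma,r})\Rightarrow(\mathrm S_{\gamma,r})\Rightarrow(\mathrm V_{\gamma,r})$.*

*(b) For every system, $(\mathrm S_{\gamma,r})\Rightarrow(\mathrm C_{\gamma,\theta r})$.*

*(c) For every $\theta'>\theta$, there is a system for which $(\mathrm S_{\gamma,r})$ is feasible and $(\mathrm C_{\gamma,\theta'r})$ is infeasible.*

*Proof.* By Lemma 3, we may assume that the off-diagonal blocks of $\mathbb Y$ are skew-symmetric. Young's inequality for $\operatorname{col}(\alpha_aJ\zeta)$ and $\mathbb T\zeta'$ then gives, for all real $\alpha_a$,

$$2\sum_a\alpha_a(v_a^\top\zeta)(u_a^\top\zeta')\le\zeta'^\top\mathbb T^\top\mathbb Y^{-1}\mathbb T\zeta'+\sum_a\alpha_a^2\,\zeta^\top J^\top Y_{aa}J\zeta.\tag{7}$$

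(a) For the first implication, take $\mathbb Y$ block diagonal, with $Y_{aa}=d_a\mathbf h_a\mathbf h_a^\top+\varepsilon\mathbb I$ and $\varepsilon$ small. For the second, use (7) with $\zeta'=\zeta$ and $\alpha_a=\pm1$.

(b) Let $\zeta,\zeta'$ be independent centred Gaussian vectors with covariance $W\ne0$. In the notation (4), put $\alpha_a=0$ if $\sigma_a=0$, and otherwise

$$\alpha_a=p\Big(\frac{v_a^\top\zeta}{\|v_a\|_W}\Big)\frac{u_a^\top\zeta'}{\|u_a\|_W}.$$

Split $\zeta$ into its regression on $v_a^\top\zeta$ and an independent remainder. Then (2) gives $\mathsf E[\alpha_a^2\zeta\zeta^\top]\le W$. It also shows that the left side of (7) has expectation $2\theta\sigma$. Pairing $(\mathrm S_{\gamma,r})$ with $W$ therefore yields $\operatorname{tr}(W\Sigma)+2\sigma(\gamma\bar c+\theta r)<0$. Lemma 6 concludes the argument.

(c) Take the data of Lemma 5 and put $b=(\theta'r\sum_j\|\mathbf h_j\|)^{-1}$. Let $A=0$, $C=0$ and $\bar n=1$. Use $nM$ channels, one for each pair $(\mathbf g_a,\mathbf h_a)=(b\,e_n(i),\mathbf h_j)$. The terms in $\gamma$ vanish, because $\sum_j\mathbf h_j=0$.

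Lemma 7, with radius $\theta'r$ and $\mathbf k_a=\|\mathbf h_j\|e_n(i)$, gives $T=\mathbb I$. Thus $(\mathrm C_{\gamma,\theta'r})$ is infeasible. Now take $P=\mathbb I$ and $\mathbb Y=\frac b{\vartheta\sqrt n}\,\mathbb I_n\otimes Y$. The quadratic form of the reduced $(\mathrm S_{\gamma,r})$ is at most

$$(rb\vartheta\sqrt n-1)(\|e\|^2+\|\xi\|^2),$$

which is negative definite by Lemma 5. ∎

## 5. Comments related to the results

### 5.1. Case of a common argument

**Corollary 2.** *Suppose that all $F_i$ coincide, all $G_i$ coincide, and all slope bounds are positive. If $(\mathrm L_1)$ or $(\mathrm L_2)$ holds at $\delta=\mathbf 1$ with an admissible multiplier, then $(\mathrm C_{1/2,1/2})$ holds.*

*Proof.* It suffices to treat $(\mathrm L_2)$. Let $b_a$ denote the slope bounds. Apply Lemma 3 to the blocks $b_ab_{a'}Z_{aa'}$, separately for $f$ and $g$, and undo the scaling. Since the blocks are symmetric, this yields a block-diagonal $\mathbb Z'\ge\mathbb Z$ with $\mathbb V_{\mathbf 1}^\top\mathbb Z'\mathbb V_{\mathbf 1}=\mathbb V_{\mathbf 1}^\top\mathbb Z\mathbb V_{\mathbf 1}$. Hence $(\mathrm L_2)$ at $\delta=\mathbf 1$ holds with $\mathbb Z'$.

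Put $d_a=1/(\iota_a^\top(Z'_{aa})^{-1}\iota_a)$, so that $Z'_{aa}\ge d_a\iota_a\iota_a^\top$. Expanding $(\mathrm L_2)$ now gives $(\mathrm C_{1/2,1/2})$. ∎

The same argument shows that $(\mathrm S_{\gamma,r})$ with symmetric blocks is equivalent to $(\mathrm C_{\gamma,r})$. The gain $1/\theta$ comes entirely from the skew-symmetric parts.

### 5.2. Case of distinct arguments

The proof of [8, Theorem 1] uses $\mathbb V_\delta^\top\mathbb Z\mathbb V_\delta\le\mathbb V_{\mathbf 1}^\top\mathbb Z\mathbb V_{\mathbf 1}$, obtained by applying [8, Lemma 3] to the blocks $H_a^\top Z_{aa'}H_{a'}$. When the arguments differ, these blocks need not be positive semidefinite. Section 6.1 shows that the theorem can then fail. Whenever the quoted inequality does hold, the strict single LMI implies $(\mathrm L_1)$, and Theorem 1(a) bounds its gain.

### 5.3. Case of observable systems

The systems in Theorems 1(b) and 3(c) have $C=0$, but they can be made observable. With $T$ as in those proofs, replace $A$, $G$, $F_i$ and $C$ by

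$$\begin{bmatrix}A&0\\A-T&0\end{bmatrix},\qquad\begin{bmatrix}G\\G\end{bmatrix},\qquad[F_i\ \ 0],\qquad[0\ \ \mathbb I].$$

The new linear part is observable, because $A-T$ is invertible. The proof of Lemma 7 applies with $e=\operatorname{col}(X,0)$ and $\xi=\operatorname{col}(TX,0)$, so the circle criterion remains infeasible for every gain.

For the other condition, keep the multiplier and take $R=0$ and $P=\operatorname{diag}(\mathbb I,\varepsilon^2\mathbb I)$. Rescale the new coordinates of $e$ and $\xi$ by $1/\varepsilon$. As $\varepsilon\to0$, the reduced form tends to the direct sum of the old one and $-\mathbb I$. Feasibility is therefore preserved.

## 6. Illustrative examples

### 6.1. Example 1: a false certificate

Consider $x_{k+1}=2|x_k|$ and $y_k=x_k$. This system has $A=0$, $C=1$, $G=[1\ \ 1]$, $F_1=1$ and $F_2=-1$, with $f_1(t)=f_2(t)=2\max\{t,0\}$. Take

$$P=10,\qquad R=0,\qquad \mathbb Z=\begin{bmatrix}11&10\\10&11\end{bmatrix}.$$

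The left side of $(\mathrm L_1)$ at $\delta=\mathbf 1$ is $\operatorname{diag}(-1,-\mu,-10/21)$. The LMI of [8, Theorem 1] therefore holds, with $L=0$. However, $x_0=0$ and $\hat x_0=1$ give $e_k=-2^k$.

### 6.2. Example 2: a strict gain with two states

Take $A=0$, $C=0$, $\bar n=1$, slopes in $[0,\rho]$, and

$$G=\begin{bmatrix}1&1&0&0\\0&0&1&1\end{bmatrix},\qquad F_1=F_3=[1\ \ 0],\qquad F_2=-F_4=[0\ \ 1].$$

The error matrix is $\rho\begin{bmatrix}\delta_1&\delta_2\\\delta_3&-\delta_4\end{bmatrix}$, whose largest norm at a vertex is $\rho(1+\sqrt5)/2$. The choices $P=\mathbb I$ and $\mathbb Z=G^\top G+\varepsilon\mathbb I$ in the reduced $(\mathrm L_1)$ give

$$\rho_2\ge\rho_1\ge(\sqrt5-1)/2\approx0.618.$$

In Lemma 7, take $\mathbf k_1=\mathbf k_2=\frac\rho{\sqrt2}\operatorname{col}(1,1)$ and $\mathbf k_3=\mathbf k_4=\frac\rho{\sqrt2}\operatorname{col}(1,-1)$. Then $TT^\top=\frac12\rho^2(1+\sqrt2)^2\mathbb I$, so $\rho_{\mathrm C}\le2-\sqrt2\approx0.586$.

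## 7. Conclusion

Generalized multipliers can improve on the circle criterion, and the extent of the improvement has been determined. For nonnegative slopes, the vertex LMI of [8] also certifies some negative slopes, which caps its gain at $\kappa\approx2.027$. For nonpositive slopes, the same LMI loses at most a quarter of the amplitude and can gain without bound. In the single LMI $(\mathrm S_{\gamma,r})$, only the skew-symmetric parts of the off-diagonal blocks help, and their best gain about the centre is $1/\theta\approx1.212$.

The extremal systems have growing dimension, and those of Theorem 1 use $2\times2$ blocks. The best gains in a fixed dimension, and for admissible multipliers with $\bar n=1$, are not determined here.
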